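\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}_+}
\newcommand{\Pt}{\mathcal{P}_2(\mathbb{R}^d)}
\DeclareMathOperator{\tr}{tr}

\journal{}

\begin{document}

\begin{frontmatter}
\title{An elementary proof of the characterization of regularized
Wasserstein barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In this paper, we give a short proof of a theorem of Kum, Duong, Lim and Yun,
which identifies the entropy-regularized Wasserstein barycenter of Gaussian or
$q$-Gaussian measures and the unregularized barycenter of
$\varphi$-exponential measures. Existence, uniqueness and the matrix equation
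for the covariance all follow from one inequality, obtained by completing a
square and by taking a tangent line to a convex function of one variable. We
use no fixed point theorem, no duality or existence theory from optimal
transport, and no formula for the distance or the entropy. The proof covers
every admissible $q$ and every regularization parameter, and so removes a
smallness condition needed in the original argument. We also recover the
Lipschitz continuity of the gradient, with improved constants.
\end{abstract}
\end{frontmatter}

\section{Introduction}

\subsection{The regularized barycenter problem}
Let $\Pt$ be the set of probability measures on $\R^d$ with finite second
moment, equipped with the Wasserstein metric $W_2$. Given
$\mu_1,\dots,\mu_n\in\Pt$, weights $\lambda_i\ge0$ with sum one, an entropy
functional $F$ and a parameter $\gamma\ge0$, we consider the problem
\begin{equation}\label{eq:problem}
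\min_{\mu\in\Pt}J(\mu),\qquad
J(\mu):=\frac12\sum_{i=1}^n\lambda_iW_2^2(\mu,\mu_i)+\gamma F(\mu).
\end{equation}
When $\gamma=0$ the last term is omitted. Kum, Duong, Lim and Yun \cite{KDLY}
showed that, for certain families of measures, \eqref{eq:problem} reduces to a
nonlinear matrix equation. Our purpose is to prove their theorem directly from
the definitions.

\subsection{Literature review}
For $\gamma=0$ and Gaussian $\mu_i$, the matrix equation goes back to Knott
and Smith \cite{KS}. Agueh and Carlier \cite{AC} proved that it characterizes
the barycenter, using their duality theory and Brouwer's theorem on an
interval of matrices. \'Alvarez-Esteban, del Barrio, Cuesta-Albertos and
Matr\'an \cite{ABCM} avoided Brouwer's theorem by combining the general
existence and uniqueness of barycenters with the analysis of an iteration. The
problem restricted to covariance matrices was treated by Bhatia, Jain and Lim
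\cite{BJL} and, in a more general form, by Sra \cite{Sra}. The latter
minimizes over the closed semidefinite cone, rules out singular minimizers by
an eigenvalue estimate and differentiates a trace function; uniqueness in the
Wasserstein case is quoted there from \cite{AC,ABCM}.

For $\gamma>0$, existence and uniqueness for general data were studied by
Bigot, Cazelles and Papadakis \cite{BCP}. The proof in \cite{KDLY} starts from
their result. It shows that the minimizer is $q$-Gaussian by means of
Kantorovich duality, Takatsu's optimal maps \cite{T12} and the maximum entropy
principle. It then inserts closed formulas for the distance and the entropy,
solves the critical point equation by Brouwer's theorem in several cases, and
proves strict convexity by Hessian estimates.

The shortest earlier argument that we know for $\gamma>0$, and the one closest
to ours, is due to Carlier, Eichinger and Kroshnin
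\cite[Proposition 3.5 and Example 3.7]{CEK}. It concerns the Boltzmann entropy.
They find a solution of the matrix equation by Brouwer's theorem, and certify
that it is optimal by adding the Kantorovich bound for the known Gaussian
potentials to the tangent inequality for the entropy. Uniqueness comes
separately, from strict convexity of the entropy.

\subsection{$\varphi$-exponential and $q$-Gaussian distributions}
We write $\Sp$ for the set of real symmetric positive definite $d\times d$
matrices, and $|x|_V^2:=\langle x,V^{-1}x\rangle$ for $V\in\Sp$. For a
positive, continuous, increasing function $\varphi$ on $(0,\infty)$, put
$\ln_\varphi t:=\int_1^t ds/\varphi(s)$. Its inverse $\exp_\varphi$ is extended
by $0$ below the range of $\ln_\varphi$ and by $\infty$ above it. The centered
\emph{$\varphi$-exponential measure} $G_\varphi(V)$ has density
\begin{equation}\label{eq:phi}
(\det V)^{-1/2}\exp_\varphi\big(\lambda_\varphi-c_\varphi|x|_V^2\big),
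\end{equation}
where the constants $\lambda_\varphi,c_\varphi$ do not depend on $V$ and make
the mass equal to one and the covariance equal to $V$. We allow any $\varphi$
for which such constants exist; sufficient conditions are given in \cite{T13}.

The choice $\varphi(s)=s^q$ gives
\[
\ln_qt=\frac{t^{1-q}-1}{1-q},\qquad
\exp_qs=\big(1+(1-q)s\big)_+^{1/(1-q)},
\]
to be read as $\ln$ and $\exp$ when $q=1$. Throughout,
$0<q<\frac{d+4}{d+2}$; the upper bound is the condition for a finite
covariance. The centered \emph{$q$-Gaussian measure} $G_q(V)$, with covariance
$V$, has density
\begin{equation}\label{eq:qG}
\frac{C_0}{\sqrt{\det V}}\exp_q\Big(-\frac{C_1}{2}|x|_V^2\Big),\qquad
C_1=\frac{2}{2+(d+2)(1-q)},
\end{equation}
where $C_0=C_0(q,d)>0$ normalizes the mass. The \emph{Tsallis entropy} is
$F_q(\mu):=\int\rho\ln_q\rho\,dx$ if $\mu$ has a density $\rho$, and $+\infty$
otherwise. For $q=1$ these are the Gaussian measures and the negative
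Boltzmann entropy. As in \cite{KDLY}, we set
\[
m=m(q,d):=(2-q)C_1C_0^{1-q}>0,
\]
so that $m=1$ when $q=1$.

\subsection{Main results of the paper}
The first statement is \cite[Theorem 1.1]{KDLY}, together with the uniqueness
of the solution of the matrix equations.

\begin{theorem}\label{thm:main}
Let $A_1,\dots,A_n\in\Sp$.
\begin{enumerate}
\item Let $0<q<\frac{d+4}{d+2}$, $\gamma\ge0$, $F=F_q$ and $\mu_i=G_q(A_i)$.
Then the equation
\begin{equation}\label{eq:matrix}
X-\gamma m(q,d)(\det X)^{\frac{q-1}{2}}I
=\sum_{i=1}^n\lambda_i\big(X^{1/2}A_iX^{1/2}\big)^{1/2}
\end{equation}
has exactly one solution $X\in\Sp$, and $G_q(X)$ is the only minimizer of
\eqref{eq:problem}.
\item Let $\gamma=0$ and $\mu_i=G_\varphi(A_i)$. Then the equation
\begin{equation}\label{eq:matrix0}
X=\sum_{i=1}^n\lambda_i\big(X^{1/2}A_iX^{1/2}\big)^{1/2}
\end{equation}
has exactly one solution $X\in\Sp$, and $G_\varphi(X)$ is the only minimizer
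of \eqref{eq:problem}.
\end{enumerate}
\end{theorem}

The detailed form of part 1 in \cite[Theorem 4.1]{KDLY} requires $\gamma$ to
be small when $q>1+\frac{2\alpha^2}{d\beta^2}$, where the eigenvalues of the
$A_i$ lie in $[\alpha,\beta]$. No such condition arises here. The second
statement is \cite[Theorem 1.2]{KDLY}.

\begin{theorem}\label{thm:main2}
In the setting of part 1 above, the gradient of $X\mapsto J(G_q(X))$ is
Lipschitz continuous on each set $\{X:\alpha I\le X\le\beta I\}$, $\alpha>0$,
that contains the $A_i$, with an explicit constant (see
Theorem~\ref{thm:lip}).
\end{theorem}

The proofs rest on inequality \eqref{eq:key}, which compares $J(\mu)$, for an
arbitrary measure $\mu$, with $J(G_q(X))$, for an arbitrary matrix $X$. At a
solution of \eqref{eq:matrix} it gives optimality and uniqueness in all of
$\Pt$ at once. Applied to two $q$-Gaussian measures, it gives the gradient of
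the objective with no differentiation of a matrix function. This gradient
shows that the fixed point map associated with \eqref{eq:matrix} moves every
non-solution in a direction of descent. A solution is therefore found by
minimizing a continuous function on a compact set.

Several ingredients are borrowed. Adding a transport bound to a tangent bound
for the entropy is the method of \cite{CEK}, and the invariant interval of
matrices comes from \cite{AC}. Lemma~\ref{lem:W} is a form of Gelbrich's bound
\cite{Gel} with a remainder, and is the linear case of the argument behind the
variance inequality of Chewi, Maunu, Rigollet and Stromme
\cite[Theorem 6]{CMRS}. Lemma~\ref{lem:F} is Gibbs' inequality for $q=1$, and
is familiar for other $q$ from the study of nonlinear diffusion \cite{Otto}.
The simplification consists in using the resulting inequality at every $X$,
and not only at a solution, and in the descent argument that replaces
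Brouwer's theorem. All of these ingredients are proved below.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} contains one inequality for the distance and one for
the entropy. The two parts of Theorem~\ref{thm:main} are deduced in Sections
\ref{sec:q} and \ref{sec:phi}. Section~\ref{sec:lip}, which is not needed for
Theorem~\ref{thm:main}, proves Theorem~\ref{thm:main2}.

\section{Wasserstein metric, elliptical measures and Tsallis entropy}
\label{sec:prelim}

Symmetric matrices carry the inner product $\langle X,Y\rangle=\tr(XY)$, its
norm $\|\cdot\|_F$ and the L\"owner order. The order interval
$[aI,bI]:=\{X:aI\le X\le bI\}$ is compact and convex. For $\mu\in\Pt$ we put
$M_\mu:=\int xx^{\top}d\mu(x)$, so that
$\int\langle Bx,x\rangle\,d\mu=\langle B,M_\mu\rangle$ for symmetric $B$.

\subsection{Wasserstein distance to an elliptical measure}
By definition,
\[
W_2^2(\mu,\mu')=\inf\E|x-y|^2,
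\]
the infimum being over pairs of random vectors $x,y$ with laws $\mu,\mu'$.
Besides this definition, we use only that $W_2(\mu,\mu')=0$ implies
$\mu=\mu'$.

Let $\nu\in\Pt$ be invariant under all orthogonal maps, with $M_\nu=I$. For
$X\in\Sp$, let $G(X)$ be the image of $\nu$ under $X^{1/2}$. It has mean zero
and covariance $X$. We call $G$ an \emph{elliptical family}. By \eqref{eq:phi}
and \eqref{eq:qG}, both $G_\varphi$ and $G_q$ are such families.

For $A,X\in\Sp$, the geometric mean
\[
T=A\sharp X^{-1}:=X^{-1/2}\big(X^{1/2}AX^{1/2}\big)^{1/2}X^{-1/2}\in\Sp
\]
satisfies $TXT=A$. Hence $U:=A^{-1/2}TX^{1/2}$ is orthogonal, and
$TX^{1/2}=A^{1/2}U$ shows that $T$ maps $G(X)$ to $G(A)$.

\begin{lemma}\label{lem:W}
Let $G$ be an elliptical family, $A,X\in\Sp$ and $T=A\sharp X^{-1}$, and let
$\tau>0$ be the least eigenvalue of $T$. For every $\mu\in\Pt$,
\[
W_2^2(\mu,G(A))\ge W_2^2(G(X),G(A))+\langle I-T,M_\mu-X\rangle
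+\tau W_2^2(\mu,G(X)).
\]
\end{lemma}

\begin{proof}
Let $x,y$ have laws $\mu,G(A)$. Then $z:=T^{-1}y$ has law $G(X)$, and expanding
both sides with $y=Tz$ gives
\[
|x-y|^2=|z-y|^2+\langle(I-T)x,x\rangle-\langle(I-T)z,z\rangle
+\langle T(x-z),x-z\rangle.
\]
Take expectations. The first term on the right contributes at least
$W_2^2(G(X),G(A))$, the next two contribute $\langle I-T,M_\mu-X\rangle$, and
the last contributes at least $\tau W_2^2(\mu,G(X))$. Now take the infimum over
$(x,y)$.
\end{proof}

\subsection{A tangent inequality for the Tsallis entropy}
We abbreviate
\[
\kappa(X):=m(q,d)(\det X)^{\frac{q-1}{2}}.
\]

\begin{lemma}\label{lem:F}
For $X\in\Sp$ the entropy $F_q(G_q(X))$ is finite, and for every $\mu\in\Pt$,
\[
2F_q(\mu)\ge2F_q(G_q(X))-\kappa(X)\langle X^{-1},M_\mu-X\rangle.
\]
\end{lemma}

\begin{proof}
We may assume that $\mu$ has a density $\rho$. Since $q<2$, the function
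$u(t):=t\ln_qt$, with $u(0)=0$, is continuous on $[0,\infty)$, and it is convex
because $u'(t)=1+(2-q)\ln_qt$ is increasing. The density of $G_q(X)$ is
$g=a\exp_q(-\frac12C_1|x|_X^2)$, where $a=C_0(\det X)^{-1/2}$. From
$\ln_q(at)=\ln_qa+a^{1-q}\ln_qt$ and $(2-q)C_1a^{1-q}=\kappa(X)$ we obtain
\[
u'(g(x))=\ell(x):=u'(a)-\tfrac12\kappa(X)|x|_X^2\qquad\text{where }g(x)>0.
\]
The density $g$ can vanish only if $q<1$. In that case $u'(0)$ is finite and
$\ln_q\exp_qs=\max\{s,-\frac1{1-q}\}\ge s$, so the same computation gives
$u'(0)\ge\ell(x)$ where $g(x)=0$. Thus, at every point,
\[
u(\rho)\ge u(g)+u'(g)(\rho-g)\ge u(g)+\ell\,(\rho-g).
\]
Both $u(g)=g(\ell-1)/(2-q)$ and $\ell\,(\rho-g)$ are integrable, since $\ell$
is a quadratic polynomial. In particular $F_q(\mu)\in(-\infty,+\infty]$ is well
defined. Integrating, and using $\int(\rho-g)\,dx=0$, gives the claim.
\end{proof}

\section{Regularized barycenters for Gaussian and $q$-Gaussian measures}
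\label{sec:q}

In this section $\mu_i=G_q(A_i)$, $F=F_q$ and $\gamma\ge0$. We write
$T_i(X):=A_i\sharp X^{-1}$ and $\theta(X):=\sum_i\lambda_i\tau_i(X)>0$, where
$\tau_i(X)$ is the least eigenvalue of $T_i(X)$. The following theorem contains
part 1 of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:q}
Equation \eqref{eq:matrix} has exactly one solution $X\in\Sp$, and
\begin{equation}\label{eq:growth}
J(\mu)\ge J(G_q(X))+\tfrac12\theta(X)W_2^2(\mu,G_q(X))
\qquad\text{for all }\mu\in\Pt.
\end{equation}
In particular, $G_q(X)$ is the only minimizer of \eqref{eq:problem}.
\end{theorem}

We first derive the basic inequality. For any $X\in\Sp$, set
$f(X):=2J(G_q(X))$ and
\begin{align}
\psi(X)&:=\sum_{i=1}^n\lambda_i\big(X^{1/2}A_iX^{1/2}\big)^{1/2}
+\gamma\kappa(X)I,\notag\\
D(X)&:=I-\sum_{i=1}^n\lambda_iT_i(X)-\gamma\kappa(X)X^{-1}
=X^{-1/2}\big(X-\psi(X)\big)X^{-1/2}.\label{eq:D}
\end{align}
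Equation \eqref{eq:matrix} says that $\psi(X)=X$, or equivalently that
$D(X)=0$. Multiply Lemma~\ref{lem:W} for $A=A_i$ by $\lambda_i$, multiply
Lemma~\ref{lem:F} by $\gamma$, and add. For all $\mu\in\Pt$ and $X\in\Sp$ this
yields
\begin{equation}\label{eq:key}
\boxed{\;2J(\mu)\ge f(X)+\langle D(X),M_\mu-X\rangle
+\theta(X)W_2^2(\mu,G_q(X)).\;}
\end{equation}
Taking $\mu=G_q(Y)$, and then exchanging $X$ and $Y$, we find
\[
\langle D(X),Y-X\rangle\le f(Y)-f(X)\le\langle D(Y),Y-X\rangle.
\]
Since $D$ is continuous, $f$ is differentiable on $\Sp$, with
\begin{equation}\label{eq:grad}
\nabla f=D.
\end{equation}

\begin{proposition}\label{prop:exist}
There is an $X\in\Sp$ with $\psi(X)=X$.
\end{proposition}

\begin{proof}
Choose $0<\alpha\le\beta$ such that all $A_i\in[\alpha I,\beta I]$. The
exponent $p:=d(q-1)/2$ is less than $d/(d+2)<1$, so every large enough
$b\ge\alpha$ satisfies
\[
\sqrt{\beta b}+\gamma m\max\{\alpha^p,b^p\}\le b.
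\]
Fix such a $b$ and let $K:=[\alpha I,bI]$. For $X\in K$ we have
$\alpha^2I\le X^{1/2}A_iX^{1/2}\le\beta bI$, so the square root of this matrix
has its eigenvalues in $[\alpha,\sqrt{\beta b}]$. Also
$0<\kappa(X)\le m\max\{\alpha^p,b^p\}$. Hence $\psi(X)\in K$.

Let $X$ minimize $f$ on the compact set $K$, and put $H:=\psi(X)-X$. The
segment from $X$ to $X+H$ lies in $K$. By \eqref{eq:grad} and \eqref{eq:D},
\[
0\le\langle\nabla f(X),H\rangle=-\tr\big(X^{-1/2}HX^{-1/2}H\big)
=-\big\|X^{-1/4}HX^{-1/4}\big\|_F^2.
\]
Therefore $H=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
A solution exists by Proposition~\ref{prop:exist}. For any solution $X$ we have
$D(X)=0$, so \eqref{eq:key} becomes \eqref{eq:growth}, and $G_q(X)$ is the only
minimizer of $J$. Every solution is thus the covariance of one and the same
measure, so there is only one.
\end{proof}

\begin{remark}[Non-zero means]
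Suppose that each $\mu_i$ is translated by a vector $v_i$. The squared distance
between two measures is the squared distance between their means plus that
between their centered versions, and $F_q$ is translation invariant. The
minimizer is therefore $G_q(X)$ translated by $\sum_i\lambda_iv_i$, with the
same $X$.
\end{remark}

\section{Barycenters for $\varphi$-exponential and elliptical measures}
\label{sec:phi}

Part 2 of Theorem~\ref{thm:main} is the case $G=G_\varphi$ of the next result,
in which the measures need not have densities.

\begin{theorem}\label{thm:phi}
Let $G$ be an elliptical family, $\mu_i=G(A_i)$ and $\gamma=0$. Then
\eqref{eq:matrix0} has exactly one solution $X\in\Sp$, and $G(X)$ is the only
minimizer of \eqref{eq:problem}.
\end{theorem}

\begin{proof}
The assertion about \eqref{eq:matrix0} is Theorem~\ref{thm:q} with $\gamma=0$.
By \eqref{eq:D}, the solution satisfies $\sum_i\lambda_iT_i(X)=I$. The linear
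terms therefore cancel when Lemma~\ref{lem:W} is summed with weights
$\lambda_i$, which leaves
\[
J(\mu)\ge J(G(X))+\tfrac12\theta(X)W_2^2(\mu,G(X))
\qquad\text{for all }\mu\in\Pt.\qedhere
\]
\end{proof}

\section{Lipschitz continuity of the gradient}
\label{sec:lip}

We return to the function $f(X)=2J(G_q(X))$ of Section~\ref{sec:q}, to which
the gradient projection method of \cite{KDLY} is applied. As before,
$p=d(q-1)/2<1$.

\begin{theorem}\label{thm:lip}
Let $0<\alpha\le\beta$, and let $A_1,\dots,A_n,X,Y\in[\alpha I,\beta I]$. Then
$\|\nabla f(X)-\nabla f(Y)\|_F\le L\|X-Y\|_F$, where
\[
L=\frac{\beta^{1/2}}{2\alpha^{3/2}}+\frac{\gamma m}{\alpha^2}\cdot
\begin{cases}
\beta^p&\text{if }1\le q<\frac{d+4}{d+2},\\[2pt]
(1-p)\alpha^p&\text{if }0<q<1.
\end{cases}
\]
\end{theorem}

Since $\beta^{1/2}/\alpha^{3/2}\le\beta^2/\alpha^3$, the constant $L$ does not
exceed those of \cite[Theorems 6.2 and 6.3]{KDLY}. Its first term is known from
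the Hessian bounds of Bhatia, Jain and Lim \cite{BJL2}; we obtain it here from
the equation $TXT=A$.

\begin{proof}
By \eqref{eq:grad} and \eqref{eq:D}, it is enough to estimate the maps $T_i$
and $h(X):=\kappa(X)X^{-1}$.

Let $T=T_i(X)$, $S=T_i(Y)$ and $E=T-S$. From $TXT=A_i=SYS$ we get
$T(Y-X)S=EYS+TXE$, that is,
\[
Y-X=T^{-1}EY+XES^{-1}.
\]
Moreover $\alpha T^2\le TXT\le\beta I$, so $T^{-1}\ge\sqrt{\alpha/\beta}\,I$,
and the same holds for $S^{-1}$. It follows that
\[
\langle E,Y-X\rangle=\tr(ET^{-1}EY)+\tr(EXES^{-1})
\ge2\alpha\sqrt{\alpha/\beta}\,\|E\|_F^2.
\]
By the Cauchy--Schwarz inequality,
$\|E\|_F\le\frac12\beta^{1/2}\alpha^{-3/2}\|X-Y\|_F$.

Next let $Z\in[\alpha I,\beta I]$, let $H$ be symmetric, and put
$B=Z^{-1/2}HZ^{-1/2}$. The derivatives of the determinant and of the inverse
give
\[
\frac{d}{dt}\Big|_{t=0}h(Z+tH)
=-\kappa(Z)\,Z^{-1/2}\Big(B-\frac pd(\tr B)I\Big)Z^{-1/2}.
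\]
The map $B\mapsto B-\frac pd(\tr B)I$ multiplies $I$ by $1-p>0$ and fixes the
orthogonal complement of $I$, so its norm is at most $\max\{1,1-p\}$. Each of
the two congruences by $Z^{-1/2}$ has norm at most $1/\alpha$, and
$\kappa(Z)\le m\max\{\alpha^p,\beta^p\}$. Integrating along the segment from
$X$ to $Y$, we obtain
\[
\|h(X)-h(Y)\|_F\le\frac{m}{\alpha^2}\max\{\alpha^p,\beta^p\}\max\{1,1-p\}\,
\|X-Y\|_F.
\]
Inserting the two estimates in \eqref{eq:D} proves the theorem.
\end{proof}

\end{document}
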